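# A Short Proof of the Utility Bound for Differentially Private ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (NeurIPS 2024) bound the excess risk of DP-GLMtron, a private algorithm for ReLU regression, in terms of two effective dimensions of the data covariance. Their argument uses a calculus of operators on covariance matrices and imports its main recursion and its bias estimate from earlier work. We give a short, self-contained proof of this bound. Its core is one lemma about a real-valued recursion, proved by two telescoping sums. No recursion is unrolled, and the iterates are never split into bias and variance processes. The proof also accounts for the bias caused by clipping, the randomness of the clipping thresholds, and the reuse of the sample that determines them.

## 1 Introduction

Private gradient methods add noise in every coordinate, so their error bounds often grow with the dimension $d$. Ding et al. [4] showed that this can be avoided in ReLU regression when the covariance spectrum decays. Their main theorem [4, Theorem 4.2] bounds the excess risk of DP-GLMtron by a bias term, a variance term and a privacy term, none of which involves $d$ explicitly.

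The existing proof is spread over several papers. It takes a matrix recursion and the bias estimate from [15], the treatment of averaging from [17], and the accuracy of the thresholds from [9, 10]. It then bounds the variance by iterating operators on matrices. We replace this chain by a direct argument, compared with earlier ones in Table 1. There are three contributions.

**1)** We reduce the theorem to a scalar lemma (Lemma B.2). Along each eigenvector, one quantity controls both the individual iterates and their average. Summing these two bounds over the eigenvectors gives all three terms of the theorem.

**2)** The same lemma covers clipping, which the recursion in [4] leaves out. Clipping with probability $O(1/N)$ per step perturbs the sum of $N$ updates no more than sampling noise does. We can therefore keep the original thresholds and let clipping occur.

**3)** We give a direct analysis of the adaptive thresholds (Lemma C.1), and we make precise the meaning of a bound that contains the random largest threshold.

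The algorithms and complete proofs are in the appendices. They use only textbook inequalities.

Table 1: Analyses of averaged constant-stepsize methods.

| Analysis | Model | Object tracked | Method | Clipping bias |
|---|---|---|---|---|
| [4], using [15, 17] | private ReLU | covariance matrices | iterate operators, separately for bias and variance | omitted |
| [11] | non-private linear | their diagonals | iterate matrices, separately for bias and variance | not applicable |
| **This paper** | private ReLU | one real coordinate | two telescoping sums | included |

## 2 Related Work

**Private ReLU Regression** GLM-tron is due to Kakade et al. [8]. Symmetric features make its mean update linear. We take this observation from Wu et al. [15], and the underlying identity also appears in [7]. DP-GLMtron [4] adds adaptive clipping in the manner of [10, 14], based on the private histogram of [9]. The follow-up [5] uses another threshold routine and obtains bounds that depend on $d$ and the condition number.

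**Averaged SGD for Least Squares** The form of the bias and variance terms comes from Zou et al. [17]. The closest simplification we know is by Meterez et al. [11], who track only the diagonal of the iterate covariance. They still unroll separate bias and variance recursions and expand the correlations between pairs of iterates. More recent arguments control multiplicative noise through a scalar feedback ratio [16] or a scalar convolution inequality [18, Appendix A.3]. These arguments concern non-private linear regression. We share with them the use of eigen-coordinates and the absorption of a scalar feedback term.

**Borrowed Techniques** Summing a recursion to express its average goes back to Polyak and Juditsky [13]; see also [1]. Weighted telescoping and the Cauchy–Schwarz bound on truncation bias are standard. Neu and Rosasco [12] relate geometric weights to ridge regularization. Counting the possible transcripts of an adaptive procedure is the description-length argument of [3, 6]. Our contribution is the way these devices are combined.

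## 3 Preliminaries

**Notations**: Let $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]=\sum_i\lambda_i\mathbf v_i\mathbf v_i^\top$, where $\mathbf x\in\mathbb R^d$ and sums over $i$ range over the positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The subscripts $0{:}k$ and $k{:}\infty$ restrict a matrix to the eigenvectors with $i\le k$ and $i>k$. We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$. The symbol $\lesssim$ hides only absolute constants. The sample size is $N\ge3$, and sums over $t$ range over $0\le t<N$ unless indicated.

**Definition 3.1** (Well-specified Model). The response is $y=\mathrm{ReLU}(\mathbf x^\top\mathbf w_*)+z$, where $\mathbb E[z\mid\mathbf x]=0$, $\mathbb Ez^2=\sigma^2$ and $\mathbb E[z^2\mathbf x\mathbf x^\top]\preceq\sigma^2\mathbf H$. The risk is $L(\mathbf w)=\frac12\mathbb E(\mathrm{ReLU}(\mathbf x^\top\mathbf w)-y)^2$.

**Assumption 3.2** (Fourth Moment). For all $\mathbf A\succeq0$, $\ \mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]\preceq\alpha\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$.

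**Assumption 3.3** (Symmetry). For all $\mathbf v$, $\ \mathbb E[\mathbf x\mathbf x^\top\mathbb 1[\mathbf x^\top\mathbf v>0]]=\mathbb E[\mathbf x\mathbf x^\top\mathbb 1[\mathbf x^\top\mathbf v<0]]$.

**Assumption 3.4** (Tails). There are $C_2,a>0$ such that, for every $\mathbf v$ and $b\in(0,1/3]$, each of the following has probability at least $1-b$:
$$\|\mathbf x\|_2\le\sqrt{\alpha\operatorname{tr}\mathbf H}\,\log^a\tfrac1b,\qquad|\mathbf x^\top\mathbf v|\le C_2\|\mathbf v\|_{\mathbf H}\log^a\tfrac1b,\qquad|z|\le C_2\sigma\log^a\tfrac1b .$$

Integrating these tails gives a constant $\kappa=\kappa(C_2,a)$ such that $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$ for $Z=\mathbf x^\top\mathbf v$ and for $Z=z$.

**Remark 1.** Assumptions 3.2 and 3.3 are parts of Assumptions 3.4 and 3.6 of [4]. The last condition in Definition 3.1 holds for independent noise and is used in [4, Lemma D.4]. Without it, Cauchy–Schwarz gives $\mathbb E[z^2\mathbf x\mathbf x^\top]\preceq\kappa\sigma^2\mathbf H$, which only multiplies our variance term by $\kappa$.

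The tail condition printed in [4, Definition 3.5] cannot be read literally, because it bounds an exponential moment by $1$ and so forces $\mathbf x=0$. Assumption 3.4 is the form used in the proof of [4, Lemma D.3]. As in that proof, the directional bound has $\|\mathbf v\|_{\mathbf H}^2$ where the printed definition has $\|\mathbf H\|_2\|\mathbf v\|_2^2$.

## 4 Utility of the DP-GLMtron Algorithm

DP-GLMtron (Algorithm 1) makes one pass over $N$ i.i.d. samples. With $\boldsymbol\ell_t(\mathbf w)=(\mathrm{ReLU}(\mathbf x_t^\top\mathbf w)-y_t)\mathbf x_t$ and independent $\mathbf g_t\sim\mathcal N(0,\mathbf I)$, it computes
$$\mathbf w_{t+1}=\mathbf w_t-\eta\big(\operatorname{clip}_{\gamma_t}(\boldsymbol\ell_t(\mathbf w_t))+2f\gamma_t\mathbf g_t\big),\qquad\overline{\mathbf w}_N=\frac1N\sum_t\mathbf w_t. \tag{1}$$
The threshold $\gamma_t$ is computed from $\mathbf w_t$ and a separate estimating sample of size $m$ by Algorithm 2, which has a tuning constant $C_1$.

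Let $\Gamma=\max_t\gamma_t$ and $k^*=\max\{k:\lambda_k\ge2/(\eta N)\}$, with $k^*=0$ if there is no such $k$. Define
$$D_{\rm eff}=k^*+\frac{N^2\eta^2}4\sum_{i>k^*}\lambda_i^2,\qquad D_{\rm eff}^{\rm pri}=\sum_{i\le k^*}\lambda_i^{-1}+\frac{N^2\eta^2}4\sum_{i>k^*}\lambda_i .$$
With $\mathbf e_0=\mathbf w_0-\mathbf w_*$, put
$$\mathrm{bias}=\frac{\|\mathbf e_0\|^2_{\mathbf H_{0:k^*}^{-1}}}{\eta^2N^2}+\|\mathbf e_0\|^2_{\mathbf H_{k^*:\infty}}+\frac\alpha N\|\mathbf e_0\|^2_{\frac{\mathbf I_{0:k^*}}{N\eta}+\mathbf H_{k^*:\infty}}D_{\rm eff},$$
$$\mathrm{variance}=\frac{\sigma^2}ND_{\rm eff},\qquad\mathrm{privacy}=\frac{\Gamma^2f^2}ND_{\rm eff}^{\rm pri}.$$

**Theorem 4.1** (Utility Guarantee; Theorem 4.2 of [4]). *Assume the model and assumptions of Section 3. Let $0<\eta\le1/(2\alpha\operatorname{tr}\mathbf H)$ and $f\ge0$. For any constant $c_0$, let*
$$0<\delta<1,\qquad\frac\delta N\le\varepsilon\le c_0\sqrt{\frac{\log(N/\delta)}N},\qquad\varepsilon'=\frac{\varepsilon}{\sqrt{8N\log(2/\delta)}},\qquad\delta'=\frac\delta{2N}.$$
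*Take $C_1\ge\max\{224,96c_0\}$ and $m\ge C_3\log N\log(N/\delta')/\varepsilon'$, with $C_3=C_3(C_1,C_2,a)$ sufficiently large. Then there is an event $\mathcal G$ of probability at least $1-1/N$ such that $\Delta=L(\overline{\mathbf w}_N)-L(\mathbf w_*)$ satisfies*
$$\mathbb E[\Delta\mid\mathcal G]\lesssim\mathrm{bias}+\mathrm{variance}+\mathbb E[\mathrm{privacy}] \tag{2}$$
*and, with the convention $0/0=0$,*
$$\mathbb E\Big[\frac{\Delta}{\mathrm{bias}+\mathrm{variance}+\mathrm{privacy}}\ \Big|\ \mathcal G\Big]\lesssim1. \tag{3}$$

**Remark 2.** The statement in [4] bounds an expectation, "with probability $1-1/N$", by a quantity containing the random variable $\Gamma$. Bound (2) reads $\Gamma^2$ in mean, while (3) keeps its realized value. By (3), one may also replace $\Gamma$ by any deterministic upper bound valid on $\mathcal G$. The parameters of [4] are included: its stepsize limit is smaller than ours by a factor $\log^{2a}N$, and it uses a particular $f$.

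**Remark 3.** We correct two misprints. The first sum in $D_{\rm eff}^{\rm pri}$ is printed over $i<k^*$, although it is derived there as $\operatorname{tr}\mathbf H_{0:k^*}^{-1}$. The histogram steps of the threshold routine are garbled, so we use the histogram of [9], which the analysis in [4] invokes.

The upper limit on $\varepsilon$ is the range in which [4] asserts the bound (see its Section 1, Table 1 and Theorem 4.1). The lower limit $\varepsilon\ge\delta/N$ is not stated there. We use it only for a union bound over the histogram noise. It excludes a degenerate range, in which $(\varepsilon,\delta)$-privacy already implies $(0,2\delta)$-privacy.

**Remark 4.** The variance estimate in [4, Appendix D.2] uses $\mathbb E[\mathbf x\mathbf x^\top\mathbf H^{-1}\mathbf x\mathbf x^\top]\preceq\alpha\operatorname{tr}(\mathbf H)\mathbf I$. For Gaussian features the left side is $(d+2)\mathbf H$, so this fails for $\alpha=3$, $\lambda_i=i^{-2}$ and every $d\ge3$. The theorem survives, and the Cauchy–Schwarz inequality (10) takes the place of that step.

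**The Idea in One Direction** Along an eigenvector with eigenvalue $\lambda$, let $U$ be the initial squared error plus the total expected squared step length. Summing the squared recursion shows that the iterates have average squared error $\lesssim U/(1+N\eta\lambda)$. Summing the recursion itself shows that their average has squared error $\lesssim U/(1+N\eta\lambda)^2$. The first bound controls the gradient noise, and hence $U$. The second then gives the risk.

## 5 Conclusions

The utility bound for DP-GLMtron follows from the mean and second moment of one update, together with a scalar telescoping argument. The ReLU enters only through its Lipschitz property and the identity $\mathrm{ReLU}(r)=(r+|r|)/2$.

## Limitations

We prove the main utility theorem of [4] as made precise in Remarks 1–3. We do not address its privacy theorems, its lower bound or its tree-aggregation variant. The constants are not optimized. The parameters of [4] make the estimating sample larger than the training sample, and Lemma C.1 uses this fact.

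## A Algorithms

The training and estimating samples are independent, and both are i.i.d. from the model. We write $\operatorname{clip}_\gamma(\mathbf v)=\mathbf v\min\{1,\gamma/\|\mathbf v\|_2\}$, with $\operatorname{clip}_\gamma(0)=0$.

**Algorithm 1** DP-GLMtron [4]

1. Shuffle the training sample (which leaves it i.i.d.) and set $\mathbf w_0=0$.
2. For $t=0,\dots,N-1$, let $s_t=\text{DP-Threshold}(\mathbf w_t)$, set $\gamma_t=\sqrt{2\alpha\operatorname{tr}\mathbf H}\,C_2\log^{2a}(N)\,s_t$, and update by (1).
3. Output $\overline{\mathbf w}_N$.

**Algorithm 2** DP-Threshold$(\mathbf w)$ [4, 9]

1. Use a fixed division of the estimating sample into $K=\lceil C_1\log(N/\delta')/\varepsilon'\rceil$ blocks of size $n=\lfloor m/K\rfloor$. Let $Z_1=\mathbf x^\top\mathbf w-y$, $Z_2=y$ and $Z_3=\mathbf x^\top\mathbf w$.
2. For $p=1,2,3$:
   - Average $Z_p^2$ over each block. Record the fraction of block means in each of the bins $\{0\}$ and $[2^j,2^{j+1})$, $j\in\mathbb Z$.
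   - Add independent Laplace noise of scale $2/(\varepsilon'K)$ to each nonzero fraction. Set results below $\tau=2\log(1/\delta')/(\varepsilon'K)+1/K$ to zero.
   - Let $r_p$ be the right endpoint of the bin with the largest result, breaking ties by a fixed rule.
3. Output $s=\sqrt{2\max\{r_1,\ r_2,\ r_3+\sigma^2\log^{2a}(1/b_z)\}}$, where $b_z\in(0,1)$ is a fixed parameter.

We regard the Laplace variables as drawn in advance, $K$ for each of the $3N$ histograms. Let $\mathcal F_t$ be generated by them, the estimating sample, and $(\mathbf x_j,y_j,\mathbf g_j)_{j<t}$. Then $\mathbf w_t$ and $\gamma_t$ are $\mathcal F_t$-measurable, and $(\mathbf x_t,y_t,\mathbf g_t)$ is independent of $\mathcal F_t$.

## B Supporting Lemmas

Define the reference threshold
$$\gamma^\circ(\mathbf w)=\sqrt{\alpha\operatorname{tr}\mathbf H}\;C_2\log^{2a}(N)\,\big(\|\mathbf w-\mathbf w_*\|_{\mathbf H}+\sigma\big).$$

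**Lemma B.1** (One Update). *Fix $\mathbf w$, and let $\mathbf e=\mathbf w-\mathbf w_*$ and $\boldsymbol\ell=(\mathrm{ReLU}(\mathbf x^\top\mathbf w)-y)\mathbf x$. Then $0\le L(\mathbf w)-L(\mathbf w_*)\le\frac12\|\mathbf e\|_{\mathbf H}^2$, and*
$$\mathbb E\boldsymbol\ell=\tfrac12\mathbf H\mathbf e,\qquad\mathbb E[\boldsymbol\ell\boldsymbol\ell^\top]\preceq(\sigma^2+\alpha\|\mathbf e\|_{\mathbf H}^2)\mathbf H,\qquad\mathbb P\big(\|\boldsymbol\ell\|_2>\gamma^\circ(\mathbf w)\big)\le\frac3N .$$

**Proof.** Multiplying Assumption 3.3 by $\mathbf v$ gives
$$\mathbb E\big[|\mathbf x^\top\mathbf v|\,\mathbf x\big]=0. \tag{4}$$
Since $\mathrm{ReLU}(r)=(r+|r|)/2$, the formula for $\mathbb E\boldsymbol\ell$ follows.

Let $\phi=\mathrm{ReLU}(\mathbf x^\top\mathbf w)-\mathrm{ReLU}(\mathbf x^\top\mathbf w_*)$, so that $\boldsymbol\ell=(\phi-z)\mathbf x$ and $|\phi|\le|\mathbf x^\top\mathbf e|$. As $\mathbb E[z\mid\mathbf x]=0$, the excess risk equals $\frac12\mathbb E\phi^2$, and $\mathbb E[\boldsymbol\ell\boldsymbol\ell^\top]=\mathbb E[(\phi^2+z^2)\mathbf x\mathbf x^\top]$. This gives the risk bound, and Assumption 3.2 with $\mathbf A=\mathbf e\mathbf e^\top$ gives the second-moment bound. Finally, apply Assumption 3.4 with $b=1/N$ to $\|\boldsymbol\ell\|_2\le\|\mathbf x\|_2(|\mathbf x^\top\mathbf e|+|z|)$. $\square$

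Let $\omega=(1+7/N)^{-1}$. For a sequence of numbers $X_t$, write
$$\langle X_t\rangle=\frac1N\sum_t\omega^{t+1}X_t .$$
All the weights $\omega^{t+1}$ lie in $[\exp(-7),1]$. This slight discount pays for the clipping bias.

**Lemma B.2** (Scalar Recursion). *Let $e_{t+1}=e_t-\eta u_t$ be a real, square-integrable process adapted to $(\mathcal F_t)$, with $e_0$ deterministic. Suppose that, for some $\lambda>0$ and numbers $V_t$,*
$$\mathbb E[u_t\mid\mathcal F_t]=\tfrac\lambda2e_t+\beta_t,\qquad\mathbb Eu_t^2\le V_t,\qquad\mathbb E\beta_t^2\le3V_t/N .$$
*Put $U=e_0^2+\frac32N\eta^2\langle V_t\rangle$ and $\bar e=\frac1N\sum_te_t$. Then*
$$\langle\mathbb Ee_t^2\rangle\le\frac U{1+N\eta\lambda},\qquad\mathbb E\bar e^{\,2}\lesssim\frac U{(1+N\eta\lambda)^2}. \tag{5}$$

**Proof.** Squaring the recursion gives $\mathbb Ee_{t+1}^2=(1-\eta\lambda)\mathbb Ee_t^2-2\eta\mathbb E[e_t\beta_t]+\eta^2\mathbb Eu_t^2$. Since $2\eta|e_t\beta_t|\le\frac6Ne_t^2+\frac N6\eta^2\beta_t^2$, we get
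$$\mathbb Ee_{t+1}^2+\big(\eta\lambda+\tfrac1N\big)\mathbb Ee_t^2\le\omega^{-1}\mathbb Ee_t^2+\tfrac32\eta^2V_t .$$
Multiply by $\omega^{t+1}$ and telescope. For every $T\le N$,
$$\omega^T\mathbb Ee_T^2+\big(\eta\lambda+\tfrac1N\big)\sum_{t<T}\omega^{t+1}\mathbb Ee_t^2\le U .$$
The case $T=N$ proves the first claim. We also obtain $\mathbb Ee_T^2\lesssim U$ for all $T\le N$.

Now sum the recursion itself and add $\bar e$ to both sides. With $\xi_t=u_t-\mathbb E[u_t\mid\mathcal F_t]$, this gives
$$\Big(1+\frac{N\eta\lambda}2\Big)\bar e=\bar e+e_0-e_N-\eta\sum_t\xi_t-\eta\sum_t\beta_t .$$
Each term on the right has second moment $\lesssim U$. For the first three, use $\mathbb Ee_T^2\lesssim U$ and convexity. For the last two, orthogonality of martingale differences and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_t\xi_t\Big)^2\le\sum_tV_t,\qquad\mathbb E\Big(\sum_t\beta_t\Big)^2\le N\sum_t\mathbb E\beta_t^2\le3\sum_tV_t,$$
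and $\eta^2\sum_tV_t\lesssim U$. $\square$

## C DP-GLMtron

### C.1 Threshold Guarantee

This is the only place where $\varepsilon$, $\delta$ and $m$ matter. Because the estimating sample is reused, $\mathbf w_t$ depends on it. We deal with this by counting the values that $\mathbf w_t$ can take.

**Lemma C.1.** *Under the hypotheses of Theorem 4.1, the event $\mathcal G=\{\gamma_t\ge\gamma^\circ(\mathbf w_t)\text{ for all }t<N\}$ has probability at least $1-1/N$.*

**Proof.** *Parameters.* Let $Y=N/\delta'=2N^2/\delta\ge18$. The upper limit on $\varepsilon$ gives $K\ge C_1N/c_0\ge96N$. The lower limit gives $1/\varepsilon'\le Y^2$, so $K\le2C_1Y^3$. Also $\tau\le2/C_1+1/K<1/4$, and $n\ge1152\kappa$ when $C_3$ is large. All the Laplace variables have absolute value below $1/16$, except with probability
$$3NK\exp(-\varepsilon'K/32)\le6C_1NY^{3-C_1/32}\le\frac1{2N}. \tag{6}$$

*A fixed $\mathbf w$.* Let $\mu_p=\mathbb EZ_p^2$ and $J_p(\mathbf w)=[\frac34\mu_p,\frac54\mu_p]$. Each of these intervals meets at most two bins. By (4) and $\mathbb E[z\mid\mathbf x]=0$, the three terms in
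$$Z_1=\mathbf x^\top(\mathbf w-\tfrac12\mathbf w_*)-\tfrac12|\mathbf x^\top\mathbf w_*|-z$$
are orthogonal, so their $L^2$ norms sum to at most $\sqrt{3\mu_1}$. The triangle inequality, in $\|\cdot\|_{\mathbf H}$ and in $L^4$, then gives
$$\|\mathbf w-\mathbf w_*\|_{\mathbf H}+\sigma\le\sqrt{3\mu_1},\qquad\mathbb EZ_1^4\le9\kappa\mu_1^2. \tag{7}$$
The same argument gives $\mathbb EZ_p^4\le9\kappa\mu_p^2$ for $p=2,3$. By Chebyshev's inequality, a block mean misses $J_p(\mathbf w)$ with probability at most $144\kappa/n\le1/8$.

Call $\mathbf w$ *typical* if, for each $p$, at least $3/4$ of the block means lie in $J_p(\mathbf w)$. Hoeffding's inequality [2] says that an average of $K$ independent indicators exceeds its mean by $r$ with probability at most $\exp(-2Kr^2)$. So $\mathbf w$ is atypical with probability at most $3\exp(-K/32)\le3\exp(-3N)$.

Suppose that $\mathbf w$ is typical and the Laplace variables are small as above. Some bin meeting $J_p(\mathbf w)$ has noisy fraction above $\frac38-\frac1{16}=\frac5{16}>\tau$. Every bin missing it has noisy fraction below $\frac14+\frac1{16}=\frac5{16}$. Hence the selected bin meets $J_p(\mathbf w)$. In particular $2s^2\ge4r_1\ge3\mu_1$, and by (7) the resulting threshold is at least $\gamma^\circ(\mathbf w)$.

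*All iterates.* Condition on the training sample and the $\mathbf g_t$. Let $W_0=\{\mathbf w_0\}$. Let $W_{t+1}$ consist of all results of step $t$ from some $\mathbf w\in W_t$, using any three bins that meet $J_1(\mathbf w),J_2(\mathbf w),J_3(\mathbf w)$ respectively. These sets do not depend on the estimating sample, and $|W_t|\le8^t$. So all points of $\bigcup_{t<N}W_t$ are typical, except with probability at most $\frac378^N\exp(-3N)\le1/(2N)$. Outside this event and the one in (6), induction gives $\mathbf w_t\in W_t$ and $\gamma_t\ge\gamma^\circ(\mathbf w_t)$ for all $t<N$. $\square$

### C.2 Utility Guarantee

**Proposition C.2.** *Let $\eta\le1/(2\alpha\operatorname{tr}\mathbf H)$. Consider a process*
$$\widetilde{\mathbf w}_0=\mathbf w_0,\qquad\widetilde{\mathbf w}_{t+1}=\widetilde{\mathbf w}_t-\eta\mathbf u_t,\qquad\mathbf u_t=\operatorname{clip}_{c_t}(\boldsymbol\ell_t(\widetilde{\mathbf w}_t))+\nu_t\mathbf g_t,$$
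*where $c_t\ge\gamma^\circ(\widetilde{\mathbf w}_t)$ and $\nu_t$ are $\mathcal F_t$-measurable. Put $\mathbf e_t=\widetilde{\mathbf w}_t-\mathbf w_*$, $\ \bar{\mathbf e}=\frac1N\sum_t\mathbf e_t$ and $\nu^2=\frac1N\sum_t\mathbb E\nu_t^2$. Then*
$$\mathbb E\|\bar{\mathbf e}\|_{\mathbf H}^2\lesssim\mathrm{bias}+\mathrm{variance}+\frac{\nu^2}ND_{\rm eff}^{\rm pri}.$$

**Proof.** We may assume $\nu<\infty$. All second moments are then finite, by Lemma B.1 and induction. A subscript $i$ denotes the coordinate along $\mathbf v_i$.

Clipping multiplies $\boldsymbol\ell_t=\boldsymbol\ell_t(\widetilde{\mathbf w}_t)$ by some $\theta_t\in[0,1]$. By Lemma B.1, $\mathbb P(\theta_t\ne1\mid\mathcal F_t)\le3/N$ and
$$\mathbb E[u_{t,i}\mid\mathcal F_t]=\tfrac{\lambda_i}2e_{t,i}+\beta_{t,i},\qquad\beta_{t,i}=\mathbb E[(\theta_t-1)\ell_{t,i}\mid\mathcal F_t].$$
Cauchy–Schwarz gives $\beta_{t,i}^2\le\frac3N\mathbb E[\ell_{t,i}^2\mid\mathcal F_t]$, and independence of $\mathbf g_t$ gives $\mathbb Eu_{t,i}^2\le\mathbb E\ell_{t,i}^2+\mathbb E\nu_t^2$. So Lemma B.2 applies to coordinate $i$ with $V_t=\lambda_i(\sigma^2+\alpha\mathbb E\|\mathbf e_t\|_{\mathbf H}^2)+\mathbb E\nu_t^2$. Set
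$$S=\sigma^2+\alpha\big\langle\mathbb E\|\mathbf e_t\|_{\mathbf H}^2\big\rangle,\qquad q_i=\frac{N\eta\lambda_i}{1+N\eta\lambda_i}.$$
The quantity $U$ of that lemma is then at most $U_i=e_{0,i}^2+\frac32N\eta^2(\lambda_iS+\nu^2)$.

Multiply the first bound in (5) by $\lambda_i$ and sum over $i$. This gives $S\le\sigma^2+\frac\alpha{N\eta}\sum_iq_iU_i$. The coefficient of $S$ on the right is at most $\frac32\alpha\eta\operatorname{tr}\mathbf H\le\frac34$, so
$$S\lesssim\sigma^2+\frac\alpha{N\eta}\sum_iq_ie_{0,i}^2+\alpha\eta\nu^2\sum_iq_i. \tag{8}$$
Summing the second bound in (5) in the same way gives
$$\mathbb E\|\bar{\mathbf e}\|_{\mathbf H}^2\lesssim\sum_i\frac{q_i^2U_i}{N^2\eta^2\lambda_i}\lesssim\sum_i\frac{q_i^2e_{0,i}^2}{N^2\eta^2\lambda_i}+\frac SN\sum_iq_i^2+\frac{\nu^2}N\sum_i\frac{q_i^2}{\lambda_i}. \tag{9}$$
Insert (8) into (9). The last term of (8) is absorbed by the last term of (9), because $q_i\le1$ and Cauchy–Schwarz give
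$$\alpha\eta\Big(\sum_iq_i\Big)\Big(\sum_iq_i^2\Big)\le\alpha\eta\Big(\sum_iq_i\Big)^2\le\alpha\eta\operatorname{tr}(\mathbf H)\sum_i\frac{q_i^2}{\lambda_i}\le\frac12\sum_i\frac{q_i^2}{\lambda_i}. \tag{10}$$
Therefore
$$\mathbb E\|\bar{\mathbf e}\|_{\mathbf H}^2\lesssim\sum_i\frac{q_i^2e_{0,i}^2}{N^2\eta^2\lambda_i}+\Big(\sigma^2+\frac\alpha{N\eta}\sum_iq_ie_{0,i}^2\Big)\frac{\sum_iq_i^2}N+\frac{\nu^2}N\sum_i\frac{q_i^2}{\lambda_i}.$$
Finally, use $q_i\le1$ for $i\le k^*$ and $q_i\le N\eta\lambda_i$ for $i>k^*$. Then $\sum_iq_i^2\le4D_{\rm eff}$ and $\sum_iq_i^2/\lambda_i\le4D_{\rm eff}^{\rm pri}$, and the terms containing $\mathbf e_0$ total at most $4\cdot\mathrm{bias}$. $\square$

**Proof of Theorem 4.1.** Take $\mathcal G$ from Lemma C.1. Let $\pi_t=\gamma_t^2f^2D_{\rm eff}^{\rm pri}/N$, so that $\mathrm{privacy}=\max_t\pi_t$. For $h\in[0,\infty]$, run the process of Proposition C.2 alongside the algorithm, on the same samples and Gaussian vectors, with
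$$c_t=\max\{\gamma_t,\gamma^\circ(\widetilde{\mathbf w}_t)\},\qquad\nu_t=2f\gamma_t\,\mathbb 1[\pi_t\le h].$$
Here $\gamma_t$ is the threshold of the actual algorithm. On $\mathcal G\cap\{\mathrm{privacy}\le h\}$, induction gives $\widetilde{\mathbf w}_t=\mathbf w_t$ for all $t$, and hence $0\le\Delta\le\frac12\|\bar{\mathbf e}\|_{\mathbf H}^2$ by Lemma B.1. Thus, for any $B>\mathrm{bias}+\mathrm{variance}$,
$$\mathbb E\big[\Delta\,\mathbb 1_{\mathcal G}\,\mathbb 1[\mathrm{privacy}\le h]\big]\lesssim B+\frac1N\sum_t\mathbb E\big[\pi_t\mathbb 1[\pi_t\le h]\big]. \tag{11}$$
Taking $h=\infty$ gives $\mathbb E[\Delta\mathbb 1_{\mathcal G}]\lesssim B+\mathbb E[\mathrm{privacy}]$. Integrating (11) over $h\ge0$ against $(B+h)^{-2}\,dh$ gives
$$\mathbb E\Big[\frac{\Delta\,\mathbb 1_{\mathcal G}}{B+\mathrm{privacy}}\Big]\lesssim1+\frac1N\sum_t\mathbb E\Big[\frac{\pi_t}{B+\pi_t}\Big]\le2 .$$
Let $B$ decrease to $\mathrm{bias}+\mathrm{variance}$, using monotone convergence, and divide by $\mathbb P(\mathcal G)\ge2/3$. This proves (2) and (3). $\square$
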